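# Limits of pseudo-polynomial algorithms for lot-sizing with remanufacturing options

Claude

*Autonomous unpublished manuscript*

We study how the time needed to solve the remanufacturing model of Golany, Yang and Yu depends on the total volume $N$ of demands and returns over $T$ periods. When production and remanufacturing both have time-varying capacities, dynamic programming solves the case of set-up and linear costs in $O(TN^2)$ time. We prove that time $2^{o(T)}N^{2-\varepsilon}$ is impossible under the Strong Exponential Time Hypothesis (SETH), even if costs are stationary and every item returns after one period. For set-up and linear costs with only one capacitated activity, we obtain an $O(T^5N^{5/3})$ algorithm. For concave costs without capacities, we obtain an $O(T^4N\log N)$ algorithm, whose exponent of $N$ is optimal under SETH. Finally, for arbitrary non-decreasing costs, we prove unconditionally that recursions using only minima and sums need $N^{3-o(1)}$ operations.

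## 1. Introduction

We consider a manufacturer who must meet known demands for one item over $T$ periods, without backlogging, and who receives known quantities of used items. Three activities are available in each period: production, remanufacturing and disposal. New and used items are kept in separate stocks. A pool of pallets or containers is the typical case. What is shipped today comes back later, and production serves to enlarge the pool.

Golany *et al.* (2001) formulated this problem as a network flow. They showed it to be NP-hard for concave costs and polynomially solvable for linear costs, and observed that dynamic programming solves the general case in pseudo-polynomial time. We ask how far this last result can be improved. Let $N$ be the sum of all demands and returns. The natural recursion tracks both stocks, so it has about $N^2$ states per period and about $N$ decisions in each state.

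Later work refined the boundary between polynomial and NP-hard cases. Van den Heuvel (2004) and Yang *et al.* (2005) proved NP-hardness for stationary costs. Teunter *et al.* (2006) gave a polynomial algorithm for a joint set-up with stationary costs, and Retel Helmrich *et al.* (2014) showed that time-varying costs make that variant NP-hard. Pan *et al.* (2009) studied capacities. Arulselvan *et al.* (2022) excluded a fully polynomial approximation scheme unless P = NP.

Less is known about the dependence on $N$. Without remanufacturing, the recursion of Florian *et al.* (1980) is quadratic in $N$ for arbitrary costs, and that of Shaw and Wagelmans (1998) is linear in $N$ for piecewise linear costs with capacities. With remanufacturing, the pseudo-polynomial bounds known to us are at least quadratic, even for concave costs, and we know of no matching lower bounds. The following table gives our results. The two upper bounds marked with an asterisk come from the standard recursion.

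| Costs and capacities | Upper bound | Lower bound |
|---|---|---|
| Concave, no capacities | $O(T^4N\log N)$ | $N^{1-o(1)}$ under SETH |
| Set-up and linear, one activity capacitated | $O(T^5N^{5/3})$ | $N^{1-o(1)}$ under SETH |
| Set-up and linear, production and remanufacturing capacitated | $O(TN^2)$* | $N^{2-o(1)}$ under SETH |
| Arbitrary | $O(TN^3)$* | $\Omega(N^3/\log^8N)$ for $(\min,+)$ recursions |

Capacities may vary with time. The SETH bounds hold even if a factor $2^{o(T)}$ is allowed, and the last bound holds with $T=O(\log N)$. All the lower bounds hold when returns equal the previous period's demand.

Section 2 states the model and the standard recursion. Section 3 proves the SETH bounds, and Section 4 the unconditional bound. Sections 5 and 6 present the two algorithms. Section 7 lists what remains open.

## 2. Problem definition and model formulation

We use the following notation for period $t$:

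- $D_t, B_t$ = demand and returns, both non-negative integers;
- $x_t, z_t, v_t$ = levels of production, remanufacturing and disposal;
- $y_t, u_t$ = closing stocks of new and used items;
- $P_t, R_t, S_t, H_t, W_t$ = cost functions of $x_t,z_t,v_t,y_t,u_t$, each vanishing at zero.

Initial and final stocks are zero, and $N=\sum_t(D_t+B_t)$. The Production and Remanufacturing Planning problem is

$$(PRP)\quad \min \sum_{t=1}^T \big[P_t(x_t)+R_t(z_t)+S_t(v_t)+H_t(y_t)+W_t(u_t)\big],$$

subject to

$$y_t=y_{t-1}+x_t+z_t-D_t,\qquad u_t=u_{t-1}+B_t-z_t-v_t,$$

with all variables non-negative integers. A feasible solution is called a *plan*.

An activity is *capacitated* if its cost is infinite above a given integer level, which may depend on $t$. By *set-up and linear costs* we mean that holding costs are linear and that running an activity costs a non-negative fixed charge plus a linear term. Running times count arithmetic operations, comparisons and cost evaluations.

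An instance is a *closed loop* if there are no returns in the first period and $B_t=D_{t-1}$ thereafter. Adding the balance equations then gives

$$y_t+u_t+D_t=\sum_{\tau\le t}(x_\tau-v_\tau). \tag{1}$$

In particular, total production is at least the largest single demand. In Section 3 we use only the stationary costs

$$P_t(x)=K\,[x>0]+x,\quad R_t(z)=K\,[z>0],\quad H_t(y)=y,\quad W_t=S_t=0, \tag{2}$$

where $[\cdot]$ equals 1 if its condition holds and 0 otherwise.

**Example**

Take a closed loop with costs (2), $K=1$, and demands $30,12,18,24,60$. At least 60 items must be produced. Producing in the first three periods and remanufacturing in the last two costs 65, which is optimal. If the last demand is raised to 61, a cost of 66 is not attainable, because no subset of $\{12,18,24\}$ sums to 31.

We next recall the standard recursion. It rests on the following known fact; for the concave case see, e.g., Eppstein (1990).

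**Lemma 1.** *Let $f:\{0,\dots,M\}\to\mathbb R\cup\{\infty\}$, and let $\psi$ be finite on an integer interval $I\subseteq[-M,M]$. The values*
$$\min\{f(s)+\psi(s'-s): s'-s\in I\},\qquad s'=0,\dots,M,$$
*can be computed in $O(M^2)$ time in general, in $O(M\log M)$ time if $\psi$ is concave, and in $O(M)$ time if $\psi$ is affine.*

**Proof.** The first bound is immediate, and the affine case is a sliding-window minimum.

For the concave case, cut the columns $s$ into blocks of length $|I|$. The admissible pairs $(s',s)$ of a block lie in two triangles. Repeated halving partitions them into rectangles whose side lengths total $O(|I|\log M)$. Within a rectangle, delete the columns with $f(s)=\infty$ and reverse the order of the others. Concavity makes the resulting matrix Monge. Its row minima can therefore be found in time linear in the number of rows and columns (Aggarwal *et al.*, 1987). ■

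Regard $(u,y)$ as the state. Disposal, remanufacturing and production move it in the *directions* $(-1,0)$, $(-1,1)$ and $(0,1)$. Within each period we process the returns, then these three activities, then the demand. The state of any plan stays in $\{0,\dots,N\}^2$.

Each activity requires one application of Lemma 1 on each of $O(N)$ parallel lines. This takes $O(TN^3)$ minima and sums for arbitrary costs. It takes $O(TN^2)$ time for set-up and linear costs, with or without capacities.

## 3. Computational complexity when the costs are stationary

SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$ (Impagliazzo and Paturi, 2001). SUBSET SUM asks whether some of the positive integers $a_1,\dots,a_n\le A$ add up to $A$. We use the following theorem of Abboud *et al.* (2022):

> Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that SUBSET SUM cannot be solved in time $O(A^{1-\varepsilon}2^{\delta n})$.

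We begin without capacities. The reduction is close to that of Van den Heuvel (2004), with the size of the pool in (1) taking the place of a limited supply of returns.

**Theorem 1.** *Under SETH, for no $\varepsilon>0$ can uncapacitated closed-loop instances with costs (2) be solved in time $2^{o(T)}N^{1-\varepsilon}$.*

**Proof.** Multiply all the $a_i$ and $A$ by $n+3$. Take $K=1$, $T=n+2$, and demands $A,a_1,\dots,a_n,2A$. We claim that a subset with sum $A$ exists if and only if some plan costs at most $2A+n+2$.

Given a subset, produce the demand of the first period and of the periods in the subset, and remanufacture all other demands. This is feasible by (1) and has the stated cost.

Conversely, any plan produces at least $2A$ items, which leaves at most $n+2$ for set-ups and holding. A period without a set-up needs an opening stock of at least $n+3$. Hence every period has exactly one set-up, no new item is held, and exactly $2A$ items are produced. The first period produces $A$, so the last cannot produce its demand of $2A$. The other production periods therefore form the required subset.

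In terms of the original target, $N=O(n^2A)$, and the theorem follows. ■

To double the exponent, we store half of the digits of $A$ in the stock of new items and half in the size of the pool. There are two obstacles. Capacity need not be used fully, so it only yields inequalities. Moreover, stationary costs cannot put a separate price on each capacity. We overcome both by making the holding cost supply a third inequality, which forces the other two to be tight.

**Theorem 2.** *Under SETH, for no $\varepsilon>0$ can closed-loop instances with costs (2) and time-varying capacities on production and remanufacturing be solved in time $2^{o(T)}N^{2-\varepsilon}$.*

**Proof.** We reduce SUBSET SUM in three steps.

*Step 1: splitting the digits.* This step is standard; see Jansen and Rohwedder (2023). Let $L=\lceil\sqrt{A+1}\,\rceil$ and write $a_i=Lb_i+c_i$ with $0\le b_i,c_i<L$. There are at most $n^2$ integer triples $(b,c,\kappa)$ with $Lb+c=A$, $b\ge0$, $0\le c<nL$ and $1\le\kappa\le n$. It suffices to decide, for each triple, whether some $I\subseteq\{1,\dots,n\}$ satisfies

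$$|I|=\kappa,\qquad \sum_{i\in I}b_i=b,\qquad \sum_{i\in I}c_i=c. \tag{3}$$

*Step 2: turning the second sum into a time-weighted sum.* Let $m=2n$ and define

$$r_{2i-1}=2i\,b_i-c_i,\qquad r_{2i}=c_i-(2i-1)b_i.$$

Then $r_{2i-1}+r_{2i}=b_i$ and $(2i-1)r_{2i-1}+2i\,r_{2i}=c_i$. Put

$$E=b+c+\sum_{j=1}^m j|r_j|,\qquad G=2E+1,\qquad \beta=c-\kappa G<0.$$

Let $q_j=r_j+G$ for odd $j$ and $q_j=r_j-G$ for even $j$. We claim that (3) is solvable if and only if some $J\subseteq\{1,\dots,m\}$ satisfies

$$|J|=2\kappa,\qquad \sum_{j\in J}q_j=b,\qquad \sum_{j\in J}jq_j=\beta, \tag{4}$$

$$\bar y_t:=E+\sum_{j\in J,\,j\le t}q_j\ \ge 0\qquad (t=0,\dots,m). \tag{5}$$

If $J$ is the union of the pairs $\{2i-1,2i\}$ over $i\in I$, then (5) holds and (4) is equivalent to (3). It remains to show that (4) and (5) force $J$ to be a union of such pairs.

Let $g_t$ be the number of odd elements of $J$ up to $t$ minus the number of even ones. By (5), $Gg_t\ge-2E$, so $g_t\ge0$. The second equation in (4) gives $|Gg_m|\le E$. Hence $g_m=0$, and $J$ has $\kappa$ odd elements. Summation by parts turns the third equation into

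$$G\Big(\kappa-\sum_{t=1}^m g_t\Big)=c-\sum_{j\in J}jr_j.$$

The right-hand side is at most $E$ in absolute value, so $\sum_tg_t=\kappa$. Each of the $\kappa$ odd elements $t\in J$ has $g_t\ge1$. Therefore $g_t=0$ for every even $t$, which proves the claim.

*Step 3: the planning instance.* Define

$$Y=(m+1)(E+b)-\beta,\qquad K=Y+1,\qquad Q=Y+\sum_{j=1}^m(j+2)|q_j|,$$

$$F=4(m+2)(Q+1),\qquad X=(2+2\kappa)F+E-b-\beta.$$

Number the periods $0,\dots,m+1$, and take the closed loop with the following data.

| Period | Demand | Production capacity | Remanufacturing capacity |
|---|---|---|---|
| $0$ | $2F$ | $2F+E$ | $0$ |
| $j=1,\dots,m$ | $F-(j+2)q_j$ | $F-(j+1)q_j$ | $F-(j+2)q_j$ |
| $m+1$ | $X$ | $0$ | $X-E-b$ |

We show that (4) and (5) are solvable if and only if some plan costs at most $(m+2)K+X+Y$.

Given $J$, produce at full capacity in period 0 and in the periods of $J$. Remanufacture at full capacity in the other periods, and dispose of nothing. Then $y_t=\bar y_t\ge0$ for $t\le m$, and $y_{m+1}=0$. By (4), total production is $X$. By (1), $u_0=u_{m+1}=0$, and $u_t\ge F-2Q>0$ in between. The holding cost is

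$$\sum_{t=0}^m\bar y_t=(m+1)E+\sum_{j\in J}(m+1-j)q_j=Y.$$

The plan is therefore feasible and meets the budget.

Conversely, take a plan that meets the budget. By (1) it produces at least $X$ items, so set-ups and holding together cost at most $(m+2)K+Y<F-Q$. Every demand is at least $F-Q$, so every period has a set-up. Since $K>Y$, every period has exactly one. It follows that $\sum_ty_t\le Y$ and that total production lies in $[X,X+Y]$.

Let $J$ be the set of production periods among $1,\dots,m$. We have $x_0=2F+y_0$, and for $j\in J$ the level $x_j=D_j+y_j-y_{j-1}$ is within $Q$ of $F$. Total production is thus within $(m+1)Q$ of $(2+|J|)F$. It is also within $2Q$ of $(2+2\kappa)F$, because $0\le E-b-\beta\le Y$. As $F>(m+3)Q$, we obtain $|J|=2\kappa$.

Define $\bar y_t$ from $J$ as in (5). The difference $\bar y_t-y_t$ is the unused capacity of the activities run in periods $0,\dots,t$. It is non-negative, which gives (5), and it is non-decreasing in $t$. The last period requires $y_m\ge E+b$. Hence

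$$0\le\bar y_t-y_t\le\sum_{j\in J}q_j-b\qquad(t=0,\dots,m). \tag{6}$$

Summing the upper bound over $t$ gives

$$Y\ge\sum_{t=0}^m y_t\ge(m+1)(E+b)-\sum_{j\in J}jq_j.$$

Together with (6) and the definition of $Y$, this yields

$$\sum_{j\in J}q_j\ge b,\qquad \sum_{j\in J}jq_j\ge\beta. \tag{7}$$

Finally, the production capacities of period 0 and of the periods in $J$ must total at least $X$. This says that $\sum_{j\in J}(j+1)q_j\le b+\beta$. Both inequalities in (7) are therefore tight, and (4) holds.

Each instance has $T=2n+2$ and $N\le n^{O(1)}\sqrt A$. An algorithm with the stated running time would solve SUBSET SUM in time $2^{o(n)}A^{1-\varepsilon/2}$, contrary to SETH. ■

## 4. Computational complexity when the costs are arbitrary

For arbitrary costs, the standard recursion spends a further factor $N$ on choosing the levels. We show that no reorganization of the recursion avoids it.

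Fix the demands and returns, and let $H_t=W_t=S_t=0$. A *$(\min,+)$ recursion* is a fixed sequence of operations, each taking the minimum or the sum of two operands. An operand is a table entry $P_t(j)$ or $R_t(j)$ with $1\le j\le N$, a real constant, or an earlier result. The last result must equal the optimal cost for all finite, non-negative, non-decreasing tables. The recursion may depend on the demands in any way, and need not treat the periods in order.

This is the usual model of pure dynamic programming (Jerrum and Snir, 1982; Jukna, 2015). The exchange of sub-derivations used below comes from that literature. What is particular here is that the constraints $y_t\ge0$ tie the two activities together, although no cost function involves both.

**Theorem 3.** *For infinitely many $N$, there is a closed loop with $T=O(\log N)$ on which every $(\min,+)$ recursion has $\Omega(N^3/\log^8N)$ operations.*

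**Proof.** We construct a family of plans, charge each plan to one operation, and show that no operation receives many charges.

*A family of plans.* For $\ell\ge1$, let $L=2^\ell$, $m=6\ell$ and $F=6mL$. Let $\sigma$ be the most frequent coordinate sum among the vectors in $\{0,\dots,L-1\}^m$. At least $L^{m-1}/m$ vectors have this sum. Put $X=4F+3mF/2+\sigma$. The periods are $0,\dots,m+1$, with demands $4F,3F,\dots,3F,X$.

Choose $a,b\in\{0,\dots,L-1\}^m$, each with sum $\sigma$, and $s\in\{0,1\}^m$ with sum $m/2$. There are at least $2^m/(m+1)$ choices of $s$. Set $x_0=4F$, $z_{m+1}=X-2\sigma$, and

$$x_t=F+Fs_t+a_t,\qquad z_t=2F-Fs_t+b_t\qquad(t=1,\dots,m).$$

All other levels are zero. Total production is $X$ and $0\le y_t<2mL$, so (1) shows that this is a plan. Let $\mathcal F$ be the family of these plans.

*Derivations.* A *derivation* is a tree obtained by unfolding the recursion from its last operation, keeping both operands of each sum and one operand of each minimum. The output is the least sum of leaves over all derivations.

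Consider the tables $P_t(j)=R_t(j)=j$. Under them every plan costs $\sum_tD_t$. Call a derivation *tight* if it has this value. To each tight derivation associate the vector counting the occurrences of each table entry. To each plan associate the 0–1 vector of the entries it uses.

These two sets of vectors coincide. Indeed, any sufficiently small perturbation of the tables leaves them positive and increasing, and the output is still attained by a tight derivation. Every linear function therefore has the same minimum over both sets, so they have the same convex hull. Each plan vector is a vertex of this hull, and so belongs to both sets. Each integer point of the hull is a 0–1 vector, hence a vertex, hence a plan vector.

*Charging.* Fix a tight derivation for each plan in $\mathcal F$. Call the $2m$ leaves belonging to $x_1,\dots,x_m,z_1,\dots,z_m$ *inner*. Choose a lowest node with at least $m$ inner leaves below it. This node is a sum, and we charge the plan to the corresponding operation.

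The node divides the inner leaves into three parts: those below its left operand, those below its right operand, and the rest. Each part has between 1 and $m$ inner leaves. Call period $t$ *split* if the leaves for $x_t$ and $z_t$ lie in different parts.

*Two plans charged to the same operation.* Exchange their sub-derivations at the left operand. Both sub-derivations attain the value of that operand, so the two new derivations are tight. They therefore represent plans, which we call hybrids. We can do the same at the right operand. This has three consequences.

1. *The two plans have the same three parts.* All members of $\mathcal F$ run the same activities in the same periods, and a hybrid cannot use two entries of one table.

2. *In each part, the two plans have the same sum of $a_t$ over the $x$-leaves and the same sum of $b_t$ over the $z$-leaves.* By (1), each hybrid produces at least $X$. The two hybrids of an exchange together produce $2X$, so each produces exactly $X$. Total remanufacturing is then unchanged as well. The exchanged parts thus have equal production totals and equal remanufacturing totals, and so do the remaining parts. Now reduce these totals modulo $F$.

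3. *The two plans have the same $s_t$ in every split period.* The new-item stocks of the two hybrids are non-negative and add up to less than $4mL$. Each hybrid therefore satisfies $|x_t+z_t-3F|<4mL$. If $s_t$ differed in a split period, one of the exchanges would give $|x_t+z_t-3F|\ge F-2L\ge4mL$.

*Counting.* Fix an operation. Suppose that $\rho_x$ of its parts contain $x$-leaves and $\rho_z$ contain $z$-leaves. By consequence 2, at most $L^{m-\rho_x}$ vectors $a$ and at most $L^{m-\rho_z}$ vectors $b$ occur among the plans charged to it.

If at least two parts contain both kinds of leaves, then $\rho_x+\rho_z\ge5$. The operation then receives at most a fraction $m^2/L^3$ of $\mathcal F$.

Otherwise, two parts contain only one kind each. Together they hold at least $m$ inner leaves, all in split periods, so at least $m/2=3\ell$ periods are split. By consequence 3, the fraction is at most $(m+1)/L^3\le m^2/L^3$.

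There are thus at least $L^3/m^2$ operations. Since $N=\Theta(m^2L)$ and $m=\Theta(\log N)$, the theorem follows. ■

## 5. Solution when the costs are concave

We now show that the bound of Theorem 1 is attained. The starting point is the familiar structure of extreme flows, used for this model by Golany *et al.* (2001) and Yang *et al.* (2005). We state it in a form that also serves Section 6.

**Lemma 2.** *Suppose that holding costs are finite and concave, and that each activity cost is concave up to its capacity, if it has one. If the instance is feasible, it has an optimal plan with the following property. Whenever $u_t,y_t>0$ for all $i\le t<j$, the directions of the uncapacitated activities run in periods $i,\dots,j$, listed with repetition, are linearly independent.*

**Proof.** The flow polytope is bounded and has integer vertices, and a concave function attains its minimum at a vertex. If the directions were dependent, we could add a small multiple of the dependency, with either sign, to the levels. The only stocks affected would be those at the ends of periods $i,\dots,j-1$, which are positive. The plan would then not be a vertex. ■

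The lemma leaves only $O(N)$ relevant states per period, namely those with $uy=0$. However, there are still about $N^2$ transitions between any two periods. The following proof shows that they can be handled together by matrix searching, a tool brought to classical lot-sizing by Aggarwal and Park (1993).

**Theorem 4.** *If all costs are concave and there are no capacities, the PRP can be solved in $O(T^4N\log N)$ time.*

**Proof.** Cut the plan of Lemma 2 after every period in which $u_ty_t=0$. Each piece covers some periods $i,\dots,j$ and runs at most two activities, of different kinds. By allowing zero levels, we may assume that it runs exactly two. It begins in a state $(s,0)$ or $(0,s)$ and ends in a state $(s',0)$ or $(0,s')$.

The *pattern* of a piece consists of $i$ and $j$, the two activities with their periods, and the axes on which the piece begins and ends. There are $O(T^4)$ patterns. Any two of the three directions form a basis of $\mathbb Z^2$, so the pattern, $s$ and $s'$ determine the piece.

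We claim that every level and every stock in the piece equals a constant plus one of

$$0,\qquad \pm s,\qquad \pm s',\qquad \pm(s'-s). \tag{8}$$

Consider the three forms $u$, $y$ and $u+y$. Each activity preserves one of them and changes the other two by plus or minus its level. Each form equals $0$ or $s$ at the beginning of the piece, and $0$ or $s'$ at the end. Demands and returns contribute only constants, which we ignore.

Let $\xi_1$ and $\xi_2$ be the forms preserved by the earlier and the later activity. Up to sign, the earlier level is the total change in $\xi_2$, and the later level is the total change in $\xi_1$. Both are of the form (8).

Before the earlier activity, each stock has its initial value. After the later one, it has its final value. In between, $\xi_1$ has its initial value and $\xi_2$ has its final value. Each of $u$ and $y$ is one of $\xi_1$, $\xi_2$ and $\pm(\xi_1-\xi_2)$, so the claim follows.

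Requiring a quantity of this kind to lie in $[0,N]$ is an interval condition on $s$, on $s'$ or on $s'-s$, unless the quantity is constant. Giving infeasible pieces infinite cost, we can therefore write the cost of the piece as

$$\varphi(s)+\chi(s')+\psi(s'-s),$$

where $\psi$ is concave on an interval and infinite outside it.

In $O(T^2N)$ time we tabulate the holding cost of each stock over every run of periods without activity, as a function of the stock at the start of the run. A piece contains at most three such runs. Hence $\varphi$, $\chi$ and $\psi$ can be tabulated in $O(N)$ time per pattern.

We keep a label for each period and each state with $uy=0$, starting from label 0 at the initial state. We process the patterns in increasing order of $j$. If $f(s)$ is the label of the starting state, we offer the final state the value

$$\chi(s')+\min_s\{f(s)+\varphi(s)+\psi(s'-s)\},$$

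and it keeps the least value offered. By Lemma 1 this takes $O(N\log N)$ time per pattern.

Every finite label is the cost of a feasible partial plan, and all pieces of the optimal plan are considered. The label of $(0,0)$ in period $T$ is therefore the optimal cost, and a plan is recovered by backtracking. ■

## 6. Solution when one activity is capacitated

The reduction in Theorem 2 uses two capacities. We show that both are needed. With one capacity, a piece may run the capacitated activity many times, so the argument of Section 5 fails. Instead we use the fact that, far from the axes, a small shift of the state preserves feasibility.

**Theorem 5.** *For set-up and linear costs, possibly time-varying, with capacities on at most one of the three activities, the PRP can be solved in $O(T^5N^{5/3})$ time.*

**Proof.** Stocks are affine functions of the levels, so we may absorb the holding costs into the unit costs of the activities. Let $e$ be the direction of the capacitated activity; if there is none, give production the capacity $N$. Let $\xi\in\{u,y,u+y\}$ be the form that $e$ preserves. On each of the other two directions, $\xi$ takes the value $\pm1$.

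Put $h=\lceil N^{1/3}\rceil$. Call a state in $\{0,\dots,N\}^2$ *low* if $\min(u,y)<5h$. There are $O(Nh)$ low states, and we keep labels only for these.

Cut the plan of Lemma 2 after every period that ends in a low state. In a piece covering periods $i,\dots,j$, the *interior stocks*, meaning those at the ends of periods $i,\dots,j-1$, are at least $5h$. By Lemma 2, each uncapacitated activity is run at most once in the piece.

We enumerate $i$ and $j$, which uncapacitated activities are run and when, and a numbering $e_1,e_2$ of the two uncapacitated directions. We treat these $O(T^4)$ choices in increasing order of $j$. For each choice we pay the corresponding set-ups at once. It remains to carry the labels from period $i-1$ to period $j$ in $O(TN^{5/3})$ time.

*Shadows.* A *shadow* is a schedule for periods $i,\dots,j$ that respects the capacities and the enumerated choice, and whose uncapacitated levels are non-negative multiples of $h$. Its states may lie anywhere in $[-3N,3N]^2$.

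Let $p$ and $p'$ be low states, and let $g_1,g_2,g_3\in\{0,\dots,h-1\}$. Suppose that a shadow starts at $p+g_1e_1+g_2e_2$ and ends at $p'-g_3e_1$. Adding $g_1+g_3$ to its level in direction $e_1$, and $g_2$ to its level in direction $e_2$, gives a piece from $p$ to $p'$. For an activity that is not run, these corrections must be zero.

At any time, the state of the piece minus the state of the shadow is the sum of two terms. The first is $-g_1e_1$ or $g_3e_1$, and the second is $-g_2e_2$ or $0$. Their stocks thus differ by less than $2h$. Hence a shadow whose interior stocks are at least $2h$ always gives a feasible piece.

The corrections have linear cost. We can therefore move the labels from the states $p$ to the $O(Nh)$ possible starts in two passes of $O(Nh^2)$ time each. One more such pass moves the labels from the ends to the states $p'$.

We use shadows of two types:

- Type I: the value of $\xi$ at the start is a multiple of $h$.
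- Type II: both uncapacitated levels are zero, and $g_3=0$.

Every piece of the optimal plan arises from one of these. To see this, let its uncapacitated levels be $f_1\ge f_2$. If $f_1<h$, take $g_1=f_1$ and $g_2=f_2$, which gives Type II. Otherwise take $g_2=f_2\bmod h$, choose $g_1$ so that $\xi$ is a multiple of $h$ at the start, and take $g_3=(f_1-g_1)\bmod h$. This gives Type I. In both cases the interior stocks of the shadow are at least $3h$.

*Type I.* At each step, all such shadows have the same value of $\xi$ modulo $h$. They therefore occupy only $O(N^2/h)$ states. We run the recursion of Section 2 on these states, from all starts at once, discarding states with an interior stock below $2h$. By the affine case of Lemma 1, this takes $O(TN^2/h)$ time.

*Type II.* Round both coordinates of each start down to multiples of $h$. Only $O(N/h)$ rounded starts occur. For each of them, and for each total $\lambda\le N$ of the capacitated levels, compute the cheapest schedule whose interior stocks, measured from the rounded start, are at least $2h$. This is a one-dimensional recursion and takes $O(TN)$ time per rounded start.

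Rounding lowers each stock by at least $0$ and by less than $h$. Every schedule found is therefore valid from the actual start. Conversely, every Type II shadow with interior stocks at least $3h$ is among the candidates.

The ends reachable from a given start lie on one line parallel to $e$. Such a line contains $O(h)$ low states, unless it is one of at most $5h$ lines running alongside an axis. Outside these exceptions, we look up the cost of every pair of a start and a low end, in $O(Nh^2)$ time altogether. For each exceptional line, we run the one-dimensional recursion from all the corresponding starts at once, again requiring interior stocks of at least $2h$. This takes $O(TNh)$ time altogether.

Each choice thus takes $O(TN^2/h+Nh^2+TNh)=O(TN^{5/3})$ time. Every finite label is at least the cost of a feasible partial plan, and each piece of the optimal plan is matched at no greater cost. The final label is therefore optimal. ■

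## 7. Final comments

Under SETH, and allowing a polynomial factor in $T$, we have determined the best exponent of $N$ in two cases. It is 1 for concave costs without capacities. It is 2 for set-up and linear costs with capacities on production and remanufacturing. For set-up and linear costs with uncapacitated disposal, Theorems 2 and 5 show that, under the same hypothesis, exponent 2 is necessary exactly when both of the other activities are capacitated.

Several questions remain. With one capacitated activity, our bounds place the exponent only between 1 and $5/3$. We have not treated capacities on production and disposal alone. Theorem 2 uses capacities that vary with time, so it says nothing about constant ones. We have also made no effort to reduce the powers of $T$ in Sections 5 and 6, and the new algorithms improve on the standard recursion only when the volume is large relative to the horizon.

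Lastly, Theorem 3 applies only to recursions built from minima and sums. It does not cover algorithms that branch on the costs or use other arithmetic, and any faster method for the general case of Lemma 1 would speed up the standard recursion. For arbitrary costs and unrestricted algorithms, our results place the exponent between 2, under SETH, and 3.
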